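# Short proofs of spectral estimates for saddle point systems preconditioned in a non-standard inner product

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tani and Simoncini enclosed in two intervals the spectrum of a saddle point matrix preconditioned by the indefinite preconditioner of Schöberl and Zulehner. We give short, self-contained proofs of their estimates under the same hypotheses: a positive semidefinite leading block, coercive on the kernel of the constraint with constant $\alpha\in(0,1)$, which is approximated from above, and a Schur complement approximated from below within a factor $\beta>1$. The lower bound, whose proof was the longest, follows from one convex combination of two norm bounds. The resulting estimate is strictly stronger than the known one, and is the best possible in terms of $\alpha$ and $\beta$.

**Contents**

1. Introduction
2. The preconditioner and its inner product
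3. Spectral estimates
4. An extremal example

## 1 Introduction

We consider the saddle point system

$$\mathcal Kz=b,\qquad \mathcal K=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix},\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite, $B\in\mathbb R^{m\times n}$ has rank $m\ge1$, and $\ker A\cap\ker B=\{0\}$. Applications and solution methods are surveyed by Benzi et al. [1]. Bramble and Pasciak [2] showed that a suitable preconditioner can make such a system self-adjoint and positive definite in a non-standard inner product, so that Conjugate Gradients (CG) can be used. See Greif et al. [3] for a recent study of their method and its variants, and Notay [6] for a unified analysis of block preconditioners.

Schöberl and Zulehner [7] obtained the same property with a symmetric indefinite preconditioner, and bounded the extreme eigenvalues. Tani and Simoncini [8] refined this analysis in three ways. They showed that the spectrum splits into two groups separated by the value 1, estimated the gap between them, and improved the lower bound.

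In this paper we reprove these three results at full strength; our Propositions 2, 4 and 5 correspond to the propositions with the same numbers in [8]. The main simplification concerns the lower bound. The proof in [8] splits the eigenvector into two components, distinguishes cases, and controls the cross terms through a pair of coupled equations. We invert one positive definite matrix instead, after which a convex combination gives a better bound. The splitting of the spectrum needs no perturbation argument, and the gap estimates need no auxiliary eigenvalue problem. Only textbook facts on symmetric matrices are used.

## 2 The preconditioner and its inner product

For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite, and $X<Y$ that it is symmetric and positive definite (SPD). We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The preconditioner of Schöberl and Zulehner [7] is

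$$\widehat{\mathcal K}=\begin{bmatrix}\hat A&B^T\\ B&S-\hat S\end{bmatrix},\qquad S=B\hat A^{-1}B^T,\tag{2}$$

where $\hat A$ and $\hat S$ are SPD and satisfy

$$A<\hat A,\qquad \alpha\,x^T\hat Ax\le x^TAx\quad\forall x\in\ker B,\qquad 0<\alpha<1,\tag{3}$$

$$\hat S<S\le\beta\hat S,\qquad \beta>1.\tag{4}$$

In particular, $\mathcal D:=\widehat{\mathcal K}-\mathcal K=\operatorname{diag}(\hat A-A,\,S-\hat S)$ is SPD. The following result is due to Schöberl and Zulehner. We do not rely on it, and we recover it in Section 3.

**Theorem 1** *Under* (3) *and* (4), *the matrix $\mathcal D\widehat{\mathcal K}^{-1}\mathcal K$ is SPD, and*

$$\lambda_{\max}(\widehat{\mathcal K}^{-1}\mathcal K)\le\beta\left(1+\sqrt{1-1/\beta}\right),\tag{5}$$

$$\lambda_{\min}(\widehat{\mathcal K}^{-1}\mathcal K)\ge\lambda_{SZ}:=\tfrac12\left(2+\alpha-1/\beta-\sqrt{(2+\alpha-1/\beta)^2-4\alpha}\right).\tag{6}$$

Thus CG applies to $\widehat{\mathcal K}^{-1}\mathcal K$ in the inner product defined by $\mathcal D$, and the usual error bound holds with condition number $\lambda_{\max}/\lambda_{\min}$. Tani and Simoncini [8] replaced (6) by

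$$\lambda_{\min}(\widehat{\mathcal K}^{-1}\mathcal K)\ge\min\{\alpha,\lambda_{TS}\},\qquad \lambda_{TS}:=\tfrac12\left(2\beta+\alpha-1-\sqrt{(2\beta+\alpha-1)^2-4\alpha\beta}\right).\tag{7}$$

## 3 Spectral estimates

The first result does not require the block structure.

**Proposition 2** *Let $\mathcal K$ and $\widehat{\mathcal K}$ be any symmetric matrices of order $n+m$, each with $n$ positive and $m$ negative eigenvalues, such that $\mathcal D=\widehat{\mathcal K}-\mathcal K\ge0$. Then the eigenvalues of $\widehat{\mathcal K}^{-1}\mathcal K$ are real and positive, and $\ker(I-\widehat{\mathcal K}^{-1}\mathcal K)=\ker\mathcal D$. If $\mathcal D>0$, then $\widehat{\mathcal K}^{-1}\mathcal K$ is diagonalizable, with $n$ eigenvalues smaller than 1 and $m$ greater than 1, and $\mathcal D\widehat{\mathcal K}^{-1}\mathcal K$ is SPD.*

**Proof:** The matrix $I-\widehat{\mathcal K}^{-1}\mathcal K=\widehat{\mathcal K}^{-1}\mathcal D$ has kernel $\ker\mathcal D$. Its eigenvalues are those of the symmetric matrix $H=\mathcal D^{1/2}\widehat{\mathcal K}^{-1}\mathcal D^{1/2}$, so they are real. For $\lambda\le0$, the matrix $(\mathcal K-\lambda\widehat{\mathcal K})/(1-\lambda)$ is a convex combination of $\mathcal K$ and $\widehat{\mathcal K}$, and hence lies between them. By monotonicity of eigenvalues it also has $n$ positive and $m$ negative eigenvalues. It is therefore nonsingular, and $\lambda$ is not an eigenvalue of $\widehat{\mathcal K}^{-1}\mathcal K$.

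If $\mathcal D>0$, then $\widehat{\mathcal K}^{-1}\mathcal K=\mathcal D^{-1/2}(I-H)\mathcal D^{1/2}$. By Sylvester's law of inertia, $H$ has $n$ positive and $m$ negative eigenvalues. Finally, $I-H>0$ by the first part, so $\mathcal D\widehat{\mathcal K}^{-1}\mathcal K=\mathcal D^{1/2}(I-H)\mathcal D^{1/2}$ is SPD. ♠

From now on $\mathcal K$ and $\widehat{\mathcal K}$ are given by (1) and (2), and (3) and (4) hold. Both matrices have the inertia required by Proposition 2. Indeed, block elimination shows that $\widehat{\mathcal K}$ is congruent to $\operatorname{diag}(\hat A,-\hat S)$. In the quadratic form of $\mathcal K$, the substitution $y\mapsto y+\frac12Bx$ replaces $A$ by $W=A+B^TB>0$, so $\mathcal K$ is congruent to $\operatorname{diag}(W,-BW^{-1}B^T)$. The eigenvalues of $\widehat{\mathcal K}^{-1}\mathcal K$ therefore satisfy

$$0<\lambda_1\le\dots\le\lambda_n<1<\lambda_{n+1}\le\dots\le\lambda_{n+m}.\tag{8}$$

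As in [8], we set

$$a=\lambda_{\max}(\hat A^{-1}A)\in[0,1),\qquad s=\lambda_{\max}(S^{-1}\hat S)\in(0,1).\tag{9}$$

A congruence of both matrices with $\operatorname{diag}(\hat A^{-1/2},S^{-1/2})$ preserves their form, the hypotheses, the eigenvalues (8) and the constants (9). In the proofs we may thus assume that $\hat A=I$ and $S=BB^T=I$. Then $P=B^TB$ and $Q=I-P$ are the orthogonal projectors onto $(\ker B)^\perp$ and $\ker B$, and the hypotheses give

$$0\le A\le aI,\qquad QAQ\ge\alpha Q,\qquad \beta^{-1}I\le\hat S\le sI.\tag{10}$$

All the bounds come from the following reduced equation, which also appears in [8, equation (15)].

**Lemma 3** *With the above scaling, let $G=B^T(I-\hat S)^{-1}B$ and $c=\beta/(\beta-1)$. Then $cP\le G\le(1-s)^{-1}I$, and for each eigenvalue $\lambda$ of $\widehat{\mathcal K}^{-1}\mathcal K$ there is a unit vector $x$ such that*

$$(\lambda I-A)x=\frac{(1-\lambda)^2}{\lambda}\,Gx.\tag{11}$$

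**Proof:** By (10), $cI\le(I-\hat S)^{-1}\le(1-s)^{-1}I$, which gives the bounds on $G$. An eigenvector $[x;y]$ satisfies

$$(\lambda I-A)x=(1-\lambda)B^Ty,\qquad \lambda(I-\hat S)y=(1-\lambda)Bx.$$

Since $\lambda>0$, the second equation determines $y$ from $x$. Hence $x\ne0$, and substitution into the first equation gives (11). ♠

We begin with the interior eigenvalues. As in [8], a Rayleigh quotient suffices, but we take it directly in (11).

**Proposition 4** *Assume* (3) *and* (4), *and let $\sigma=\sqrt{1-s}$ and $r=\sqrt{a^2(1-s)+4(1-a)}$. Then*

$$\lambda_n\le1-\frac{2(1-a)\sigma}{(2-a)\sigma+r}\le1-\frac{(1-a)\sigma}{\sigma+\sqrt{1-a}},\tag{12}$$

$$\lambda_{n+1}\ge1+\frac{(2-a)\sigma^2+\sigma r}{2s}\ge1+\frac{\sigma^2\left(2a\sigma\sqrt{1-a}+2-a\right)}{2s}\ge1+\frac{1-s}{2s}.\tag{13}$$

**Proof:** Multiplying (11) by $x^T$ gives $\lambda-a\le(1-\lambda)^2/(\lambda\sigma^2)$. In terms of $d=\lambda-1$, this is

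$$s\,d^2-(2-a)\sigma^2d-(1-a)\sigma^2\ge0.$$

Since $(2-a)^2=a^2+4(1-a)$, the discriminant is $\sigma^2r^2$. The roots are

$$d_+=\frac{(2-a)\sigma^2+\sigma r}{2s}>0,\qquad d_-=-\frac{(1-a)\sigma^2}{s\,d_+}=-\frac{2(1-a)\sigma}{(2-a)\sigma+r}<0.$$

By (8), $\lambda_n-1\le d_-$ and $\lambda_{n+1}-1\ge d_+$. The remaining inequalities follow from $2\sqrt{1-a}\le r\le a\sigma+2\sqrt{1-a}$, together with $a\sigma^2\le1$ and $2-a\ge1$. ♠

We now turn to the lower bound, which is the main point of the paper.

**Proposition 5** *Assume* (3) *and* (4). *Then every eigenvalue $\lambda$ of $\widehat{\mathcal K}^{-1}\mathcal K$ satisfies*

$$\lambda\ge\lambda_*:=\tfrac12\left(\beta(1+\alpha)-\sqrt{\beta^2(1+\alpha)^2-4\alpha\beta}\right).\tag{14}$$

**Proof:** By (8), it suffices to treat $0<\lambda<1$. With $R=I-A>0$, equation (11) reads

$$Rx=(1-\lambda)Mx,\qquad M=I+\frac{1-\lambda}{\lambda}\,G,$$

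so $1-\lambda$ is an eigenvalue of $R^{1/2}M^{-1}R^{1/2}$. Since $G\ge cP$ and inversion reverses the order of SPD matrices,

$$M^{-1}\le\left(I+\frac{c(1-\lambda)}{\lambda}P\right)^{-1}=(1-\gamma)I+\gamma Q,\qquad \gamma=\frac{\beta(1-\lambda)}{\beta-\lambda}\in(0,1).\tag{15}$$

By (10), $\|R\|\le1$ and $\|R^{1/2}QR^{1/2}\|=\|QRQ\|\le1-\alpha$. Therefore

$$1-\lambda\le(1-\gamma)\|R\|+\gamma\|R^{1/2}QR^{1/2}\|\le1-\alpha\gamma.$$

Thus $\lambda\ge\alpha\gamma$, that is, $p(\lambda):=\lambda^2-\beta(1+\alpha)\lambda+\alpha\beta\le0$. The smaller root of $p$ is $\lambda_*$. ♠

The two norms in this proof also govern Kittaneh's estimate [4] for the norm of a sum of two positive operators, when it is applied to $R$ and a multiple of $Q$. That estimate is not needed here.

We next check that (14) implies both (6) and (7). The numbers $\lambda_{TS}$ and $\lambda_{SZ}$ are the smaller roots of

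$$p_{TS}(t)=t^2-(2\beta+\alpha-1)t+\alpha\beta,\qquad p_{SZ}(t)=t^2-(2+\alpha-1/\beta)t+\alpha.$$

Like $p$, these polynomials are positive at 0, and

$$p(\alpha)=-(\beta-1)\alpha^2,\qquad p_{TS}(t)=p(t)-(\beta-1)(1-\alpha)t,\qquad \beta p_{SZ}(t)=p_{TS}(t)-(\beta-1)t(\alpha-t).$$

These identities show, in turn, that $p(\alpha)$, $p_{TS}(\lambda_*)$ and $p_{SZ}(\lambda_{TS})$ are negative. Hence

$$0<\lambda_{SZ}<\lambda_{TS}<\lambda_*<\alpha.$$

In particular, the minimum in (7) is always $\lambda_{TS}$. The source of the improvement is visible in (15). If its right-hand side is written as $Q+(1-\gamma)P$ and these two terms are bounded separately, one obtains $1-\lambda\le(1-\alpha)+(1-\gamma)$, which is exactly $p_{TS}(\lambda)\le0$.

To recover Theorem 1 in full, only the upper bound (5) remains. Let $\lambda>1$, $\tau=(1-\lambda)^2/\lambda$, and $w=(\lambda I-A)x=\tau Gx$. We have $0<\lambda I-A\le\lambda I$, and $G^2=B^T(I-\hat S)^{-2}B\ge cG$. Hence

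$$\lambda\,x^Tw\ge w^Tw\ge c\tau\,x^Tw>0.$$

Thus $c\tau\le\lambda$, that is, $1-1/\lambda\le\sqrt{1-1/\beta}$, which is equivalent to (5).

## 4 An extremal example

We show that no bound larger than (14) can hold in terms of $\alpha$ and $\beta$ alone. The matrices $A$ and $B$ below are taken from Krendl et al. [5, Section 3], who used them to show the sharpness of an analogous bound for block diagonal preconditioning. Fix $0<\alpha<1<\beta$, let $\alpha\le a<1$, and set

$$A=\begin{bmatrix}\alpha&-\sqrt{\alpha(a-\alpha)}\\ -\sqrt{\alpha(a-\alpha)}&a-\alpha\end{bmatrix},\qquad B=\begin{bmatrix}0&1\end{bmatrix},\qquad \hat A=I_2,\qquad \hat S=1/\beta.$$

The eigenvalues of $A$ are 0 and $a$, and (3) and (4) hold. Expansion along the last row gives

$$\det(\mathcal K-\lambda\widehat{\mathcal K})=(1-1/\beta)\lambda^2(a-\lambda)-(1-\lambda)^2(\alpha-\lambda).$$

As $a\to1$, this cubic tends to $(\lambda-1)p(\lambda)/\beta$, whose smallest root is $\lambda_*$. By continuity of the roots, $\lambda_1\to\lambda_*$. So, for every $\alpha$ and $\beta$, the number $\lambda_*$ is the infimum of $\lambda_1$ over all problems satisfying (3) and (4).

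Table 1 compares the three lower bounds. As $\beta\to\infty$, $\lambda_{TS}$ tends to $\alpha/2$, whereas $\lambda_*$ tends to $\alpha/(1+\alpha)$. For small $\alpha$ and large $\beta$, the gain over (7) is therefore close to a factor of two.

| $\beta$ | $\lambda_{SZ}$ | $\lambda_{TS}$ | $\lambda_*$ |
|---|---|---|---|
| 2 | 0.293 | 0.314 | 0.382 |
| 10 | 0.230 | 0.260 | 0.341 |
| $\to\infty$ | 0.219 | 0.250 | 0.333 |

Table 1: The bounds (6), (7) and (14) for $\alpha=1/2$, rounded to three decimals.
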